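# Learning Parity Using the Voted-Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Freund and Schapire's voted-perceptron algorithm, run without a kernel, can learn a function that no perceptron can represent. We show that it can. After one pass through polynomially many uniformly random examples with $n$ Boolean attributes, the vote computes the XOR of two attributes correctly on every instance, even when the labels are noisy. The same is true of parities of up to nine attributes. For parities of ten to thirteen attributes, the vote is *wrong* on every instance. These facts follow from a general limit theorem: if the target has no linear component, the rescaled vote converges to an explicit multiple of its lowest-degree Fourier component. We also determine the exponent of the sample size at which this happens.

## 1 INTRODUCTION

The best known limitation of the perceptron is that it cannot represent XOR [9]. The usual remedies change the model, either by expanding the instances with a kernel [5] or by training a hidden layer [3].

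The voted-perceptron algorithm of Freund and Schapire [5] trains an ordinary perceptron, keeps all of its intermediate prediction vectors, and lets them vote. Voting was introduced as a way of turning a mistake bound into a generalization bound, following Helmbold and Warmuth [7], and in the experiments of [5] it performs about as well as averaging the vectors. The two methods nevertheless differ in kind. An average of linear classifiers' weight vectors is a linear classifier, while a majority vote is a network with a hidden layer. Does the algorithm ever put this hidden layer to use?

In this paper we answer the question for uniformly distributed instances in $\{-1,+1\}^n$ and targets that depend on a fixed number of attributes. Let $k\ge3$ be the lowest odd degree in the Fourier expansion of the target, and let $f_k$ be the component of that degree. We prove that the normalized vote on an instance $x$ is
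$$
n^{1-k}\big(\kappa_k f_k(x)+o(1)\big)
$$
for an explicit constant $\kappa_k\ne0$. This signal emerges after $n^{2k-1+o(1)}$ examples. The algorithm thus finds a polynomial of the right degree without being given any nonlinear features.

The sign of $\kappa_k$ oscillates. Consequently every fixed parity is learned either exactly or exactly backwards, and about 68% of the parity sizes are of the first kind. The algorithm is not a competitive way of learning parities. Our interest is in what it does.

Existing guarantees for the algorithm [5, 10] go through its on-line mistake rate. Here that rate tends to $1/2$, so they say nothing. Gelfand et al. [6] relate the algorithm to herding, whose moment-matching property identifies the degree-one Fourier coefficients of the vote but not the higher ones. The closest result we know is that of Babichev and Bach [1]. They show, for smooth probabilistic models, that averaging the predictions of constant-step stochastic gradient descent can sometimes beat the best linear model. To our knowledge, exact learning of a nonlinear concept by such a mechanism has not been shown before. Worse-than-chance generalization was studied in a different, small-sample setting by Kowalczyk and Chapelle [8].

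Our proof borrows the method of local limit expansions [11] and the idea of expanding the moments of a constant-step algorithm [4]. The role of $k$ is analogous to that of the information exponent [2].

Section 2 fixes the algorithm and the data model. Section 3 proves the limit theorem, and Section 4 applies it to parities. Section 5 lists some open problems.

## 2 THE ALGORITHM

Examples $(x,y)$ are i.i.d., with $x$ uniform in $\{-1,+1\}^n$, $y\in\{-1,+1\}$ and $\mathrm E[y\mid x]=f(x)$. The target $f$ depends only on the attributes in $[d]=\{1,\dots,d\}$, and it is held fixed as $n\to\infty$.

The perceptron starts at $v=0$, predicts $\operatorname{sign}(v\cdot x)$, and adds $yx$ to $v$ after a mistake. Let $v^t$ be the vector after $t$ examples. After one pass through $m$ examples, the voted-perceptron predicts the sign of
$$
s_m(x)=\frac1m\sum_{t=1}^m\operatorname{sign}(v^t\cdot x).
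$$
Ties in training are broken by a fair coin. In the vote we take $\operatorname{sign}(0)=0$.

The run depends only on the signed examples $z=yx$, whose law depends only on the odd part of $f$. We therefore assume $f(-x)=-f(x)$. Then $z$ has density $1+f$ with respect to the uniform distribution. Write $x_S=\prod_{i\in S}x_i$ and
$$
f(x)=\sum_{S\in\mathcal S}\hat f(S)x_S,\qquad k=\min_{S\in\mathcal S}|S|,\qquad f_k(x)=\sum_{|S|=k}\hat f(S)x_S,
$$
where $\mathcal S\neq\emptyset$ is the family of sets with nonzero coefficients. All these sets have odd size. **We assume throughout that $k\ge3$.**

This model includes perceptrons with a bias. Suppose the instances are $(1,x')$ and the target is $g(x')$. Multiplying instance and label by a common random sign leaves $z$ unchanged and produces the target $f(x_0,x')=x_0g(x_0x')$. In other words, each monomial of even degree acquires the factor $x_0$. For example, XOR has $k=3$.

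The constant in our results is
$$
\kappa_k=\frac{(k-2)!!}{2k}\Big(-\frac8\pi\Big)^{(k-1)/2}D_k,\qquad
D_k=2-\sum_{l=0}^{(k-3)/2}\binom k{2l+1}(2l-1)!!\Big(-\frac\pi8\Big)^l, \tag{1}
$$
with $(-1)!!=1$. In particular, $\kappa_3=4/(3\pi)$.

## 3 ANALYSIS

The prediction vector never converges. Its coordinates fluctuate on the scale $\sqrt n$, and the target is recorded in faint correlations among them. We first bound the fluctuations, then compute the correlations, and finally show that the irrelevant attributes average out of the vote.

Below, $\mathrm E_z$ denotes expectation over *uniform* $z$. For a given $v$, let $h(z)=\operatorname{sign}(v\cdot z)$ and $\hat h(T)=\mathrm E_z[z_Th(z)]$. Put $F(\xi)=(1-\operatorname{sign}\xi)/2$. The expected change of a function $\Psi(v)$ in one round is
$$
L\Psi(v)=\mathrm E_z\big[(1+f(z))\,F(v\cdot z)\,(\Psi(v+z)-\Psi(v))\big]. \tag{2}
$$
Let $p$ be the probability of a mistake. Since $f$ and $h$ are odd and $f$ has no linear part,
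$$
p=\tfrac12(1-\mathrm E_z[fh]),\qquad Lv_i=-\tfrac12\hat h(i),\qquad L\|v\|^2=np-\mathrm E_z|v\cdot z|. \tag{3}
$$

We use the normalizations
$$
\varepsilon=n^{-1/2},\quad \beta^2=\pi/8,\quad u=\varepsilon v,\quad \xi=\frac{v\cdot z}n,\quad \rho=\frac{\|v\|}n,\quad w=\frac{\rho^2-\beta^2}{\varepsilon}.
$$
A mistake adds $\varepsilon z$ to $u$ and $\varepsilon(2\xi+1)$ to $w$.

Positive constants $c,C$ never depend on $n$, $t$ or $m$, and $n$ is assumed large. We write $X\prec b$, or $X=O_\prec(b)$, if
$$
(\mathrm E|X|^q)^{1/q}\le C_{q,\delta}\,n^\delta b\quad\text{for all }q\ge1,\ \delta>0,
$$
uniformly in $t$, $m$ and any coordinate indices. A quantity is *negligible* if it is $O_\prec(n^{-N})$ for every $N$. If $X\prec b$, then $|X|>n^\delta b$ has negligible probability. Let $t_0=\lceil n\log^2n\rceil$.

### 3.1 THE SIZE OF THE PREDICTION VECTOR

We use the Berry–Esseen theorem in the following form [11, 12]: both the Kolmogorov and the Wasserstein distance between $v\cdot z/\|v\|$ and a standard normal variable are $O(\|v\|_\infty/\|v\|)$.

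**Lemma 1** *For every $v\ne0$:*

*(a) $v_i\hat h(i)\ge0$, and $|\hat h(S)|\le|\hat h(i)|\le C\|v\|_\infty/\|v\|$ whenever $i\in S$.*

*(b) $\mathrm E_z|v\cdot z|=\sqrt{2/\pi}\,\|v\|+O(\|v\|_\infty)$, $\ \mathrm E_z|v\cdot z|\ge\|v\|/\sqrt3$, and $p\ge1/11$.*

*(c) $\sum_i|v_i|^{q-1}|\hat h(i)|\ge c\sum_i|v_i|^q/\|v\|$ for every $q\ge2$.*

**Proof:** The discrete derivative of $h$ in coordinate $i$ is zero or has the sign of $v_i$, and it vanishes unless $|v\cdot z|\le2|v_i|$. With Berry–Esseen, this gives (a).

The first claim of (b) is also Berry–Esseen. The second follows from Hölder's inequality and $\mathrm E_z(v\cdot z)^4\le3\|v\|^4$. Since $\sum_iv_i\hat h(i)=\mathrm E_z|v\cdot z|$, we get $\sum_i\hat h(i)^2\ge1/3$. Hence $|\mathrm E_z[fh]|\le\sqrt{2/3}$, and $p\ge1/11$.

For (c), assume $v_1\ge\dots\ge v_n\ge0$. Swapping two coordinates of $z$ shows that $\hat h(i)$ is nonincreasing in $i$. By summation by parts, it suffices to prove for each $j$ that
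$$
\sum_{i\le j}v_i\hat h(i)\ge c\sigma^2/\|v\|,\qquad\text{where }\sigma^2=\sum_{i\le j}v_i^2 .
$$
Let $X=\sum_{i\le j}v_iz_i$ and $Y=v\cdot z-X$. By the symmetry of $Y$, the left side is
$$
\mathrm E[X\operatorname{sign}(X+Y)]\ge\tfrac\sigma2\Pr(|X|\ge\tfrac\sigma2)\Pr(|Y|<\tfrac\sigma2).
$$
The first probability is at least $3/16$ by the Paley–Zygmund inequality. Let $\sigma'$ be the standard deviation of $Y$. If $\sigma'\le\sigma/4$, the second probability is at least $3/4$. Otherwise it is at least $(c-C/\sqrt j)\sigma/\sigma'$ by Berry–Esseen, since the coefficients of $Y$ are at most $\sigma/\sqrt j$. This proves the claim for all $j$ at least some constant $j_0$. For $j<j_0$, the sum of the first $j$ terms is at least $1/j_0$ times the sum of the first $j_0$. ∎

**Lemma 2** *We have $\|u\|_\infty\prec1$ at all times, and $w\prec1$ at all times $t\ge t_0$.*

**Proof:** If $\rho\ge2$, one round increases $\|v\|$ by at most
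$$
D=\mathbf 1\{\text{mistake}\}\Big(\frac{v\cdot z}{\|v\|}+\frac1{2\rho}\Big).
$$
Here $D\le1/4$ and $\mathrm ED^2\le C$. By (3) and Lemma 1(b), $\mathrm ED\le\frac14-\frac1{2\sqrt3}<0$. Thus $\mathrm Ee^{\lambda D}\le1-c$ for a small constant $\lambda>0$. If $\rho<2$, the next vector has length at most $2n+1$. It follows that $\mathrm Ee^{\lambda\|v^t\|}\le Ce^{2\lambda n}$ for all $t$. The event $\rho>3$ therefore contributes only $O(e^{-cn})$ to the expectation of anything bounded by a polynomial in $n$ and $\rho$. We may restrict the following drift estimates to $\rho\le3$.

For even $q$, let $U_q=\frac1n\sum_iu_i^q$. The binomial theorem, (3) and Lemma 1(c) give
$$
nLU_q\le-cU_q+C(U_{q-2}+1)\le-c'U_q+C'.
$$
So $\mathrm EU_q\le C_q$ and $\mathrm E\|u\|_\infty^q\le C_qn$ at all times. As $q$ is arbitrary, $\|u\|_\infty\prec1$.

Next, $Lw=\varepsilon(p-\mathrm E_z|\xi|)$. If $\rho\ge1/22$, then Lemma 1 and $\sqrt{2/\pi}\,\beta=1/2$ give
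$$
p-\mathrm E_z|\xi|=-\sqrt{2/\pi}\,\frac{\varepsilon w}{\rho+\beta}+O(\varepsilon\|u\|_\infty).
$$
If $\rho<1/22$, then $p-\mathrm E_z|\xi|\ge1/22$ and $-\beta^2\le\varepsilon w<0$. In both cases $nw\,Lw\le-cw^2+C|w|\|u\|_\infty$. The moments of $\xi$ are bounded, so the binomial theorem and Young's inequality give, for even $q$,
$$
nLw^q\le-cw^q+C(1+\|u\|_\infty^q).
$$
At time $t$ we therefore have $\mathrm Ew^q\le e^{-ct/n}n^{q/2}+C_qn$, which proves the second claim. ∎

### 3.2 THE EFFECT OF A SINGLE EXAMPLE

In this subsection and the next, error terms are evaluated at $v=v^t$ with $t\ge t_0$.

The signal we seek is small enough that the integrality of $v$ matters. All coordinates of $v$ have the same parity. If they are odd, we say $v$ has *type* 1 and set $\ell=2$. If they are even, its type is $\sum_iv_i\bmod4\in\{0,2\}$, and we set $\ell=4$. We write $\mathbf 1_e$ for the indicator of type $e$.

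For type 1, $v\cdot z$ lies in $n+2\mathbb Z$, and $v+z$ has type $(v\cdot z+n)\bmod4$ because $(v_i-1)(z_i-1)\equiv0\pmod4$. For type $e\in\{0,2\}$, $v\cdot z$ lies in $e+4\mathbb Z$, and $v+z$ has type 1. The next lemma rules out any further arithmetic structure.

**Lemma 3** *For sets $T$ of bounded size, $\int_{n^{-2/3}}^{\pi/\ell}\prod_{i\notin T}|\cos\theta v_i|\,d\theta$ is negligible.*

**Proof:** Values of $\theta$ within $n^{-2/3}$ of $\pi/2$ arise only for type 1. For these, $|\cos\theta v_i|\le n^{-2/3}|v_i|\le1/2$ for all $i$, except with negligible probability. By Fubini's theorem it remains to treat a fixed $\theta$ with $\theta_*=\min(\theta,\pi/2-\theta)\ge n^{-2/3}$.

Let $J=\lceil\sqrt n\rceil$, and let $B$ be a sum of $j\ge J/20$ independent uniform signs. We claim that for every integer $b$,
$$
\Pr\big(\sin^2(\theta(b+B))\ge cn^{-5/6}\big)\ge c. \tag{4}
$$
By conditioning on some of the signs, we may reduce $j$ so that $cn^{-5/6}\le j\theta_*^2\le1$. Let $B'$ be an independent copy of $B$. Since $B-B'$ is even, $\sin^2(\theta(B-B'))=\sin^2(\theta_*(B-B'))$. This variable has mean $\frac12(1-\cos^{2j}2\theta_*)\ge cj\theta_*^2$ and second moment at most $12j^2\theta_*^4$. By Paley–Zygmund, it exceeds $c'j\theta_*^2$ with probability at least $c'$. Now (4) follows from $|\sin(\alpha-\alpha')|\le|\sin\alpha|+|\sin\alpha'|$.

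Suppose at least $J/20$ independent uniform sign vectors are added to a fixed integer vector. By (4) and the Chernoff bound, the product in the lemma is at most $\exp(-cn^{1/6})$ for the resulting vector, except with probability $e^{-cn}$.

In the actual run, the last $J$ rounds contain at least $J/20$ mistakes, except with probability $e^{-cJ}$. There are at most $2^J$ choices for the set of these rounds, and each signed example has density at most 2. So the same bound on the product fails with probability at most $e^{-cJ}+4^Je^{-cn}$. ∎

For $A\subseteq[d]$, a *monomial of class $A$* is a product $u^\alpha w^j$ in which $\alpha_i$ is odd exactly when $i\in A$. Even powers of any of the $n$ coordinates are allowed. The symbol $Q_A$ denotes any linear combination of such monomials, each possibly multiplied by a type indicator, whose degree and sum of absolute coefficients are bounded independently of $n$. Its meaning may change from one occurrence to the next.

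For instance, $U_q$ is a $Q_\emptyset$ for even $q$, and $Q_AQ_B$ is a $Q_{A\triangle B}$. By Lemma 2, $Q_A\prec1$. Our estimates will be uniform over monomials of a given degree, so they extend to each $Q_A$ by the triangle inequality.

Let $\varphi$ be the $N(0,\beta^2)$ density, so that $\varphi(0)=2/\pi$, and define
$$
g_{r,j}=(-1)^r\int_{-\infty}^0(2\xi+1)^j\varphi^{(r)}(\xi)\,d\xi .
$$
Direct integration gives
$$
g_{0,0}=\tfrac12,\quad g_{0,1}=0,\quad g_{2,1}=-\tfrac4\pi,\quad g_{2l+2,0}=0,\quad g_{2l+1,0}=-\tfrac2\pi(2l-1)!!\,(-\beta^{-2})^l . \tag{5}
$$

**Lemma 4** *Fix $r$ and $j$, and let $|T|=r$. Either let $I=\omega=1$, or let $I$ indicate that $v+z$ has a given type $e\in\{0,2\}$ and let $\omega=\frac12\mathbf 1_1(v)$. Then*
$$
\mathrm E_z\big[z_T(2\xi+1)^jF(\xi)I\big]=\varepsilon^ru_T\Big(\omega\big(g_{r,j}+\tfrac12\varepsilon w\,g_{r+2,j}\big)+\varepsilon^2Q_\emptyset\Big)+O_\prec(n^{-2k-1}).
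$$

**Proof:** Both sides are $O_\prec(1)$, so by Lemma 2 we may assume $\|u\|_\infty,|w|\le n^{1/100}$. For $b$ in the coset of $\ell\mathbb Z$ containing $v\cdot z$, Fourier inversion gives
$$
\mathrm E_z\big[z_T\mathbf 1\{v\cdot z=b\}\big]=\frac{\ell}{2\pi n}\int_{|\eta|\le\pi n/\ell}e^{-\mathbf i\eta b/n}\prod_{i\in T}\mathbf i\sin(\varepsilon\eta u_i)\prod_{i\notin T}\cos(\varepsilon\eta u_i)\,d\eta ,
$$
where $\mathbf i=\sqrt{-1}$. The range $|\eta|\ge n^{1/3}$ is negligible by Lemma 3. So is the range $\log n\le|\eta|\le n^{1/3}$, where the product of cosines is at most $e^{-c\eta^2}$.

For $|\eta|\le\log n$, write the two products as
$$
\prod_{i\in T}\mathbf i\tan(\varepsilon\eta u_i)\cdot\exp\Big(-\tfrac12(\beta^2+\varepsilon w)\eta^2-\sum_{l\ge2}c_l\,\varepsilon^{2l-2}\eta^{2l}U_{2l}\Big),
$$
where the $c_l$ are the Taylor coefficients of $-\log\cos$. For any fixed $N$, a Taylor expansion of bounded order turns this into
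$$
(\mathbf i\varepsilon\eta)^ru_T\,e^{-\beta^2\eta^2/2}\Big(1-\tfrac12\varepsilon w\eta^2+\varepsilon^2\sum_l\eta^{2l}Q_\emptyset\Big)+O(n^{-N}),
$$
with a finite sum over $l$. Extending the integral of the main term to the whole line changes it negligibly. Thus, uniformly in $b$,
$$
\mathrm E_z\big[z_T\mathbf 1\{v\cdot z=b\}\big]=\frac\ell n(-\varepsilon)^ru_T\Big(\varphi^{(r)}+\tfrac12\varepsilon w\varphi^{(r+2)}+\varepsilon^2\sum_lQ_\emptyset\,\varphi^{(r+2l)}\Big)(b/n)+O_\prec(n^{-N}).
$$

Multiply by $(2b/n+1)^jF(b)$ and sum over the values $|b|\le n^2$ allowed by $I$. These form the whole coset, every second point of it, or the empty set, according as $\omega$ is $1$, $\frac12$ or $0$. The resulting Riemann sums depend on $v$ only through its type. They equal $\omega$ times the corresponding integrals up to $O(1/n)$, and these differences are absorbed in $\varepsilon^2Q_\emptyset$. Taking $N$ large completes the proof. ∎

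Write $\doteq$ for equality up to $O_\prec(n^{-2k})$. Since $h=1-2F$, a special case of Lemma 4 is
$$
\hat h(T)\doteq\varepsilon^{|T|}u_T\,(-2g_{|T|,0}+\varepsilon Q_\emptyset)\qquad(T\ne\emptyset). \tag{6}
$$

To first order, $u$ and $w$ behave like Ornstein–Uhlenbeck processes. Their generator acts on a monomial $P$ by
$$
L_0P=-\tfrac2\pi\deg(P)\,P+\tfrac14\sum_i\partial_{u_i}^2P+\tfrac12g_{0,2}\,\partial_w^2P .
$$

**Lemma 5** *For a monomial $P$ of class $A$ and for $e\in\{0,2\}$,*
$$
nLP\doteq L_0P+\varepsilon Q_A+\varepsilon^{k-2}\sum_{S\in\mathcal S}Q_{A\triangle S}, \tag{7}
$$
$$
L(P\mathbf 1_e)\doteq\tfrac14P\mathbf 1_1-\tfrac12P\mathbf 1_e+\varepsilon Q_A+\varepsilon^k\sum_{S\in\mathcal S}Q_{A\triangle S}. \tag{8}
$$
*If $P=u_A$ with $A\in\mathcal S$ and $|A|=k$, then the summand for $S=A$ in (7) is*
$$
\hat f(A)\sum_{B\subsetneq A}g_{|B|,0}\,u_B^2+\varepsilon Q_\emptyset . \tag{9}
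$$

**Proof:** Let $P=u^\alpha w^j$. Then $P(v+z)-P(v)$ is the sum, over $(\gamma,b)\ne(0,0)$, of
$$
\binom\alpha\gamma\binom jb\varepsilon^{|\gamma|+b}\,u^{\alpha-\gamma}w^{j-b}\,z_T(2\xi+1)^b,\qquad T=\{i:\gamma_i\text{ is odd}\}.
$$
Insert this into (2) and apply Lemma 4 to each term of the density $1+\sum_S\hat f(S)z_S$.

The constant term of the density yields $\varepsilon^{|\gamma|+b+|T|}Q_A$. The exponent is at least 3 except in four cases:

- $|\gamma|=1$, $b=0$, which contributes $-\frac2\pi\varepsilon^2|\alpha|P$ in total;
- $|\gamma|=2$, $T=\emptyset$, $b=0$, which contributes $\frac14\varepsilon^2\sum_i\partial_{u_i}^2P$;
- $\gamma=0$, $b=1$, which contributes $-\frac2\pi\varepsilon^2jP$, because $g_{0,1}=0$ and $g_{2,1}=-4/\pi$;
- $\gamma=0$, $b=2$, which contributes $\frac12\varepsilon^2g_{0,2}\,\partial_w^2P$.

Each of these holds up to $\varepsilon^3Q_A$.

The term $\hat f(S)z_S$ replaces $z_T$ by $z_{T\triangle S}$ and yields $\varepsilon^{|\gamma|+b+|T\triangle S|}Q_{A\triangle S}$. This exponent is at least $|T|+|T\triangle S|\ge k$, which proves (7). If $P=u_A$ and $S=A$, then $T$ ranges over the nonempty subsets of $A$, and setting $B=A\setminus T$ gives (9).

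For (8), write the increment of $P\mathbf 1_e$ as $(P(v+z)-P(v))I+P(v)(I-\mathbf 1_e(v))$ and argue in the same way. The only term of order zero is $g_{0,0}P\cdot(\frac12\mathbf 1_1-\mathbf 1_e)$. ∎

### 3.3 TIME AVERAGES

From now on $m\ge n^2$. Let $\zeta=\sqrt{n/m}$, and let $\operatorname{Av}\Psi$ be the average of $\Psi(v^t)$ over $t_0\le t\le m$.

The sum of $L\Psi(v^t)$ over this range equals $\Psi(v^{m+1})-\Psi(v^{t_0})$ minus a martingale. For a monomial $P$, the increments of $P$ are $O_\prec(\varepsilon)$ and those of $P\mathbf 1_e$ are $O_\prec(1)$. Burkholder's inequality therefore gives
$$
\operatorname{Av}(nLP)\prec\zeta,\qquad \operatorname{Av}L(P\mathbf 1_e)\prec\zeta. \tag{10}
$$

Define $r(A)$ to be the least number of members of $\mathcal S$ whose symmetric difference is $A$, or 3 if no two or fewer suffice.

**Lemma 6** *Every $Q_A$ satisfies $\operatorname{Av}Q_A\prec\varepsilon^{(k-2)r(A)}+\zeta$.*

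**Proof:** We show by induction on $b$ that
$$
\operatorname{Av}Q_A\prec\varepsilon^{\min\{b,\,(k-2)r(A)\}}+\zeta
$$
for all $A$ and all $Q_A$. This is clear if $b=0$ or $A=\emptyset$. Assume it for $b$, and let $A\ne\emptyset$.

Since $k-2\ge1$ and $r(A\triangle S)\ge r(A)-1$, the averages of the remainder terms in (7) and (8) satisfy the bound for $b+1$. By (10), so does $\operatorname{Av}L_0P$ for each monomial $P$ of class $A$. Such a monomial has positive degree, so $L_0P$ is a nonzero multiple of $P$ plus monomials of class $A$ and lower degree. Induction on the degree gives the bound for $\operatorname{Av}P$.

By (8) and (10), the bound also holds for $\operatorname{Av}(P\mathbf 1_e-\frac12P\mathbf 1_1)$ with $e=0,2$. As $\mathbf 1_0+\mathbf 1_1+\mathbf 1_2=1$, it holds for all three averages $\operatorname{Av}(P\mathbf 1_e)$. ∎

**Lemma 7** *For every $A\subseteq[d]$,*
$$
\operatorname{Av}\hat h(A)=\kappa_k\,n^{1-k}\,\widehat{f_k}(A)+O_\prec(n^{1/2-k}+m^{-1/2}).
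$$

**Proof:** The permitted error is $\varepsilon^{2k-1}+\varepsilon\zeta$. If $|A|$ is even, then $\hat h(A)=0$. If $A=\{i\}$, then $\hat h(i)=-2\varepsilon\,nLu_i$ by (3), and (10) applies.

Let $|A|\ge3$ be odd. By (6) and Lemma 6,
$$
\operatorname{Av}\hat h(A)\prec\varepsilon^{|A|+(k-2)r(A)}+\varepsilon\zeta .
$$
If $A\notin\mathcal S$, then $r(A)=3$, since the symmetric difference of two odd sets has even size. The exponent is then at least $3k-3\ge2k$. If $A\in\mathcal S$ and $|A|\ge k+2$, it is again at least $2k$.

There remains the case $A\in\mathcal S$, $|A|=k$. For $B\subseteq[d]$ we have
$$
L_0u_B^2=-\tfrac4\pi|B|\,u_B^2+\tfrac12\sum_{i\in B}u_{B\setminus\{i\}}^2 .
$$
By (7), (10) and induction on $|B|$, it follows that $\operatorname{Av}u_B^2=\beta^{2|B|}+O_\prec(\varepsilon+\zeta)$. Now average (7) for $P=u_A$. Using (9) for $S=A$ and Lemma 6 for the other remainder terms, we get
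$$
\frac{2k}\pi\operatorname{Av}u_A=\varepsilon^{k-2}\hat f(A)\sum_{j<k}\binom kj g_{j,0}\,\beta^{2j}+O_\prec(\varepsilon^{k-1}+\zeta).
$$
By (5), the sum equals $D_k/4$. Finally, (6) and Lemma 6 give
$$
\operatorname{Av}\hat h(A)=-2g_{k,0}\,\frac{\pi D_k}{8k}\,\varepsilon^{2k-2}\hat f(A)+O_\prec(\varepsilon^{2k-1}+\varepsilon\zeta),
$$
and the constant in front is $\kappa_k$. ∎

### 3.4 THE IRRELEVANT ATTRIBUTES

An *excursion* of a coordinate $i>d$ is a maximal interval of times in $[0,m]$ on which $v_i^t\ne0$. The coordinate has a constant sign during an excursion. Let $\mathcal G$ record, for all $t\le m$, the first $d$ coordinates of $v^t$ and the absolute values of the others.

Fix $a\in(0,1)$ and let $\tau=\lceil n^{1+a}\rceil$. Call a time $t$ *fresh* if every coordinate $i>d$ vanishes at some time in $[t-\tau,t]$.

**Lemma 8** *Given $\mathcal G$, the signs of the excursions are independent and uniform. Each time $t$ is fresh except with negligible probability.*

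**Proof:** The transition probabilities of $v^t$ are invariant under negating a coordinate $i>d$, and this negation fixes every state with $v_i=0$. Negating one excursion therefore preserves the probability of a path. This proves the first claim.

Times $t\le\tau$ are fresh because $v^0=0$. For later times, let $H=4\lceil n^{1/2+a/4}\rceil$. By (3) and Lemma 1, until it reaches zero $|v_i^t|$ is a supermartingale, and it moves by $\pm1$ with probability at least $1/11$ in each round. Started at or below $H/4$, it reaches $H$ before $0$ with probability at most $1/4$. Inside $(0,H)$, the quantity $(H-|v_i^t|)^2$ gains at least $1/11$ per round in expectation, so the mean exit time is at most $11H^2$. Hence the coordinate vanishes within $44H^2$ rounds with probability at least $1/2$.

The interval $[t-\tau,t]$ contains $cn^{a/2}$ disjoint blocks of this length. By Lemma 2, all of them begin with $|v_i|\le H/4$, except with negligible probability. A union bound over $i$ finishes the proof. ∎

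### 3.5 COMBINING THE PIECES

**Theorem 9** *Fix a target $f$ with $k\ge3$, and fix $\delta,\lambda>0$. The following hold as $n\to\infty$, uniformly over the stated values of $m$.*

*(a) If $m\ge n^{2k-1+\delta}$, then $\ \max_x\Pr\big(|n^{k-1}s_m(x)-\kappa_kf_k(x)|>\lambda\big)\to0$.*

*(b) If $m\ge n^{2k+\delta}$, then $\ \Pr\big(\max_x|n^{k-1}s_m(x)-\kappa_kf_k(x)|>\lambda\big)\to0$.*

*(c) If $n^2\le m\le n^{2k-1-\delta}$, then $\Pr(s_m(x)>0)$ and $\Pr(s_m(x)<0)$ both tend to $1/2$, uniformly in $x$.*

**Proof:** Take $a=\min(\delta,1)/20$, and let $h_t(x)=\operatorname{sign}(v^t\cdot x)$. By Lemma 8,
$$
\mathrm E[h_t(x)\mid\mathcal G]=\sum_{A\subseteq[d]}\hat h_t(A)\,x_A .
$$
Let $W(x)$ be the sum of $h_t(x)-\mathrm E[h_t(x)\mid\mathcal G]$ over the fresh times $1\le t\le m$. The fraction of times that are not fresh is negligible, and $t_0/m\prec m^{-1/2}$. Lemma 7 thus gives
$$
\max_x\Big|s_m(x)-\kappa_kn^{1-k}f_k(x)-\frac{W(x)}m\Big|\prec n^{1/2-k}+m^{-1/2}. \tag{11}
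$$

Given $\mathcal G$, the term of $W(x)$ at time $t$ depends only on the signs of excursions that begin in $(t-\tau,t]$. The terms in any one residue class modulo $\tau$ are therefore independent. Hoeffding's lemma within classes and Hölder's inequality across them give $\mathrm Ee^{\theta W(x)}\le e^{\theta^2\tau m/2}$. Hence
$$
\Pr\Big(\frac{|W(x)|}m>\frac\lambda2n^{1-k}\Big)\le2\exp\Big(-\frac{\lambda^2m}{8\tau n^{2k-2}}\Big).
$$
With (11), this proves (a). A union bound over the $2^n$ instances proves (b).

In (c), $m$ is polynomial in $n$, so we may take union bounds of negligible events over all times and coordinates. In particular, we may assume that every time is fresh. We need a lower bound on $\sigma^2=\operatorname{Var}(W(x)\mid\mathcal G)$. For $i>d$, put
$$
\psi_{t,i}=x_i\,\mathrm E[\operatorname{sign}(v_i^t)h_t(x)\mid\mathcal G]=\operatorname{sign}(v_i^t)\sum_{A\subseteq[d]}\hat h_t(A\cup\{i\})\,x_A .
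$$
This is nonnegative because the sign function is monotone. For $t\ge t_0$ it equals $\frac4\pi\varepsilon|u_i|+O_\prec(\varepsilon^2)$, by (6). The excursion signs are orthonormal given $\mathcal G$, so Bessel's inequality gives
$$
\sigma^2\ge\sum_{i>d}\ \sum_{\text{excursions }E\text{ of }i}\Big(\sum_{t\in E}\psi_{t,i}\Big)^2 .
$$

With probability tending to one, the following holds for every $t\in[t_0,m/2]$. We have $\rho^2\ge1/3$ and $\|u\|_\infty\le n^a$, so at least $cn^{1-2a}$ coordinates $i>d$ satisfy $|u_i|\ge1/2$. Over the next $n^{1-a}$ rounds, the total drift of $u_i$ is $O_\prec(n^{-a})$ by (3) and (6), and its martingale part is $O_\prec(n^{-a/2})$. Each of these coordinates thus keeps $|u_i|\ge1/4$, and hence $\psi\ge\varepsilon/4$, throughout those rounds. Therefore
$$
\sigma^2\ge c\,m\cdot n^{1-2a}\cdot n^{1-a}\cdot\varepsilon^2=c\,mn^{1-3a}.
$$

By (11) and the upper bound on $m$, we now have $(ms_m(x)-W(x))/\sigma\to0$ in probability. Finally, we apply the central limit theorem for local dependence [12, Section 3.2]. For $m$ bounded centered variables with a dependency graph of degree $O(\tau)$, whose sum has variance $\sigma^2$, it bounds the Wasserstein distance of the standardized sum from the standard normal by
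$$
O\big(m\tau^2/\sigma^3+\sqrt{m\tau^3}/\sigma^2\big).
$$
Conditionally on $\mathcal G$, this is $O(n^{1/2+7a}/\sqrt m)=o(1)$, which proves (c). ∎

## 4 PARITY FUNCTIONS

Whether the vote is useful depends on the sign of $\kappa_k$.

**Theorem 10** *For every odd $k\ge3$, $\kappa_k\ne0$. It is positive for $k=3,5,7,9$ and negative for $k=11,13$. As $k\to\infty$, it has the sign of*
$$
1-e^{2/\pi}\cos\sqrt{8k/\pi}+o(1).
$$
*Among odd integers, those with $\kappa_k>0$ have density $1-\frac1\pi\arccos e^{-2/\pi}\approx0.677$.*

**Proof:** The number $D_k$ is an integer polynomial in $\pi/8$ with constant term $2-k\ne0$. It is nonzero because $\pi$ is transcendental. With $r=(k-1)/2$, the sign of $\kappa_k$ is that of $(-1)^rD_k$. Evaluating (1) gives:

| $k$ | 3 | 5 | 7 | 9 | 11 | 13 |
|---|---|---|---|---|---|---|
| $D_k$ | $-1$ | $0.927$ | $-0.971$ | $0.396$ | $4.486$ | $-32.33$ |
| sign of $\kappa_k$ | $+$ | $+$ | $+$ | $+$ | $-$ | $-$ |

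For the asymptotics, let $G$ be standard normal and let $\mu_k=\mathrm E(\beta G)^{k-1}=(k-2)!!\,\beta^{k-1}$, which tends to infinity. The sum in (1), extended by its term $l=r$, equals $\mathrm E[\operatorname{Im}(1+\mathbf i\beta G)^k/(\beta G)]$. The added term is $(-1)^r\mu_k$. Factoring out $(\mathbf i\beta G)^k$ gives
$$
\frac{(-1)^rD_k}{\mu_k}=1-\mathrm E\operatorname{Re}\Big(1-\frac{\mathbf i}{\beta\chi}\Big)^k+o(1),
$$
where $\chi>0$ has density proportional to $\chi^{k-1}e^{-\chi^2/2}$.

Since $|\operatorname{Im}(1+\mathbf ib)^k|\le k|b|(1+b^2)^r$, the event $\chi<\sqrt k/2$ contributes at most $k(\beta^{-2}+k/4)^r/(k-2)!!$ to the expectation. This tends to zero by Stirling's formula. On the complementary event, the power is bounded in modulus by $e^{2/\beta^2}$. Moreover, $\chi-\sqrt k$ converges in distribution to $N(0,1/2)$, and
$$
k\log\Big(1-\frac{\mathbf i}{\beta\chi}\Big)=-\frac{\mathbf i\sqrt k}\beta+\frac{\mathbf i(\chi-\sqrt k)}\beta+\frac1{2\beta^2}+o(1)
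$$
in probability. The expectation is therefore $e^{1/(4\beta^2)}\cos(\sqrt k/\beta)+o(1)$, as claimed. The density follows because $\sqrt{8k/\pi}$ is equidistributed modulo $2\pi$ along the odd integers. ∎

**Corollary 11** *Fix $j\ge2$, and let $k$ be the odd member of $\{j,j+1\}$. Let instances consist of a constant attribute and $n-1$ uniform bits. Let the label be the parity of $j$ of these bits, flipped independently with a fixed probability $\nu<1/2$. Run the voted-perceptron algorithm once through $m\ge n^{2k+\delta}$ examples. With probability tending to one:*

- *if $\kappa_k>0$, in particular for $2\le j\le9$, its prediction equals the parity on every instance;*
- *if $\kappa_k<0$, in particular for $10\le j\le13$, its prediction differs from the parity on every instance.*

**Proof:** After the reduction of Section 2, $f=f_k=(1-2\nu)x_S$ with $|S|=k$. Apply Theorem 9(b) with $\lambda=(1-2\nu)|\kappa_k|/2$. ∎

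By Theorem 9(a), $n^{2k-1+\delta}$ examples already drive the expected disagreement with the parity to 0 or 1. By Theorem 9(c), this exponent cannot be lowered. For XOR, the transition occurs at $n^{5+o(1)}$ examples.

The corollary also holds for the parity of $j$ majorities taken over disjoint blocks of fixed odd sizes. Indeed, the lowest-degree component of that function is a positive multiple of the product of the block sums, and so has the correct sign everywhere.

## 5 CONCLUSIONS AND SUMMARY

Voting changes what the perceptron algorithm can learn. Every linear classifier, including the last and the averaged prediction vectors, errs on at least a quarter of the instances of a parity. The vote over the very same run can have no errors at all.

It can also have error one while the on-line mistake rate tends to $1/2$. The factor of 2 allowed for the deterministic leave-one-out conversion [5, Theorem 3] is thus attained asymptotically by the perceptron itself, under the uniform distribution.

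Our proof needs many irrelevant attributes, a single pass, and a target with no linear component. We do not know the sign of the vote when the size of the parity is comparable to $n$. It would also be interesting to determine how much nonlinear structure the vote recovers when a linear component is present.
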